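# HIDDEN CONVEXITY IN THE MULTIOBJECTIVE OPTIMAL CONTROL OF THE OBSTACLE PROBLEM IN TWO AND MORE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that multiobjective optimal control problems for the classical obstacle problem have a hidden convex structure in dimension $d\ge 2$. The basis is an exact relaxation theorem: the weak sequential closure of the graph of the solution operator in $H^{-1}\times H_0^1$ is convex, and the least squared $H^{-1}$-oscillation of the control needed to reach one of its points is four times the complementarity gap. This has two consequences. First, for arbitrary differentiable objectives, weak and proper Pareto stationarity are equivalent to the strong stationarity of a weighted sum with non-negative and positive weights, respectively. Here the controls lie in $L^2$, and convex control constraints are admitted under a constraint qualification. Second, problems with convex $L^2$-observation terms, $H^{-1}$-Tikhonov terms, and no control constraints have an explicit exact convex relaxation, and each of their $H^{-1}$-local weak Pareto optima is global. Both consequences fail for $d=1$. In that case, under the same constraint qualification and with $N$ objectives, the sign conditions of strong stationarity hold outside a set of at most $N-1$ points, and this number is sharp.

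**Mathematics Subject Classification.** 49J40, 49J45, 49K21, 90C29, 90C33.

*Keywords and phrases:* Multiobjective optimal control, obstacle problem, strong stationarity, hidden convexity, relaxation, Pareto front.

## 1. INTRODUCTION

We are interested in multiobjective optimal control problems of the type

$$
\begin{aligned}
\text{Minimize}\quad & J(y,u):=\big(J_1(y,u),\dots,J_N(y,u)\big)\\
\text{w.r.t.}\quad & u\in U_{ad},\quad y\in K:=\{z\in H_0^1(\Omega)\mid z\ge\psi\text{ a.e. in }\Omega\},\\
\text{s.t.}\quad & \langle-\Delta y-u,\,z-y\rangle\ge0\quad\forall z\in K.
\end{aligned}
\tag{P}
$$

The domain $\Omega\subset\mathbb R^d$ is bounded, the obstacle $\psi$ belongs to $H^1(\Omega)$, the set $U_{ad}\subset L^2(\Omega)$ is closed and convex, and the objectives are differentiable. Precise assumptions are given in Section 2.

The solution map $S:u\mapsto y$ of the obstacle problem is only directionally differentiable. For a single objective, Mignot and Puel [18, 19] showed that the absence of descent directions can nevertheless be expressed by a multiplier system, now called strong stationarity. Control constraints were added under suitable conditions in [23], and state constraints in [22].

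With several objectives, a new difficulty appears. One knows that no direction decreases all objectives, and one would like to find a single weight vector $\lambda$ such that no direction decreases $\sum_n\lambda_nJ_n$. For smooth problems this is a separation argument. For non-smooth problems, the cone formed by the vectors of directional derivatives need not be convex, and different smooth branches of $S$ may require different weights. Accordingly, work on multiobjective problems with equilibrium constraints has mostly used generalized differentials, see [21, 24] and, for a numerical treatment of the obstacle problem, [3].

Christof and Müller [6] overcame this difficulty for the equation $-\Delta y+\max(0,y)=u$ with objectives of the form $j_n(y)+\frac{\nu_n}2\|u\|_{L^2}^2$. They discovered that these objectives become Gâteaux differentiable once the control is eliminated. In [6], Remark 4.6iv), they point out that this hidden smoothness is tied to their setting, and that the relation between multiplier systems and Pareto stationarity is unclear for other non-linearities, for general objectives, and under control constraints. For the obstacle problem, the control cannot even be eliminated, since $S$ is not injective.

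Our goal is to show that a hidden *convexity* takes the place of hidden smoothness in (P). Write the state equation as $-\Delta y-\xi=u$ with a contact force $\xi\ge0$. The only non-convex part of the state system is the requirement that the gap $\int_\Omega(y-\psi)\,d\xi$ vanishes. For $d\ge2$, we prove that every pair with $y\in K$, $\xi\ge0$, and finite gap is a weak limit of exact solutions, and that the price of this approximation is

$$
\min\Big\{\liminf_{k\to\infty}\|u_k-u\|_{H^{-1}}^2\ \Big|\ u_k\rightharpoonup u\text{ in }H^{-1},\ S(u_k)\rightharpoonup y\text{ in }H_0^1\Big\}=4\int_\Omega(y-\psi)\,d\xi,
\tag{1.1}
$$

see Theorem 3.4. The factor four is exactly what is needed to complete a square:

$$
\|{-\Delta y}-\xi\|_{H^{-1}}^2+4\int_\Omega(y-\psi)\,d\xi=\|{-\Delta y}+\xi\|_{H^{-1}}^2-4\int_\Omega\psi\,d\xi .
\tag{1.2}
$$

The right-hand side is convex in $(y,\xi)$. Our results on optimal control are as follows.

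1. **Strong stationarity** (Theorem 4.4). Let $d\ge2$, and let $U_{ad}=L^2(\Omega)$ or, more generally, let the constraint qualification (CQ) of Section 4 hold. Then a control is weakly Pareto stationary if and only if it is strongly stationary for some weighted sum. Proper Pareto stationarity corresponds to positive weights. No structure of the objectives is required.

2. **Global convexity** (Theorem 5.2). Let $d\ge2$, let the controls range over all of $H^{-1}(\Omega)$, and let each objective be the sum of a convex $L^2$-observation term and an $H^{-1}$-Tikhonov term. Then the closure of the set of attainable objective vectors equals that of an explicit convex problem. Every $H^{-1}$-local weak Pareto optimum is global, and such optima are characterized by a multiplier system. They need not exist. To our knowledge, this is new even for $N=1$.

3. **Dimension one** (Theorem 6.2, Examples 6.3 and 6.4). Both statements fail for $d=1$. Under (CQ), a weakly Pareto stationary point then satisfies the sign conditions of strong stationarity outside a set of at most $N-1$ points, and $N-1$ points may be needed.

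Some ingredients have predecessors. The homogenization phenomenon of Cioranescu and Murat [8] is known to destroy the weak continuity of $S$ on $H^{-1}(\Omega)$, cf. [11]. Harder and Wachsmuth [14] used it to show that the limiting normal cone of the complementarity set is very large. In Lebesgue spaces, convexification by weak limits is classical, see [17] and the references therein. The conditions that we obtain in Theorem 5.2 have the same form as the *sufficient* conditions for global optimality found by Ahmad Ali, Deckelnick, and Hinze [1] for a single $L^2$-regularized objective. A reduction to a state-constrained problem, which gives convexity for subharmonic obstacles, appears in [7]. What we add is the exact formula (1.1) for arbitrary $H^1$-obstacles and arbitrary critical cones. Its proof needs no perforated domains and no regularity of the contact set.

The paper is organized as follows. Section 2 fixes the setting. Section 3 proves the relaxation theorem. Section 4 applies it to the critical cone and derives the strong stationarity conditions. Section 5 applies it to the set $K$ itself and derives the global results. Section 6 treats the case $d=1$.

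### 1.1. Remarks on the notation

We write $V:=H_0^1(\Omega)$ with norm $\|z\|:=\|\nabla z\|_{L^2}$, and $V^*:=H^{-1}(\Omega)$ with the dual norm $\|\cdot\|_*$. Then $A:=-\Delta:V\to V^*$ is the Riesz isometry, and

$$
\|Az-\zeta\|_*^2+4\langle\zeta,z\rangle=\|Az+\zeta\|_*^2\qquad\forall z\in V,\ \zeta\in V^*.
\tag{1.3}
$$

This identity is familiar from Minty's work on monotone operators [20]. The $L^2$-scalar product is $(\cdot,\cdot)$. For a convex cone $C$, the symbol $C^\oplus$ denotes the cone of continuous linear functionals that are non-negative on $C$. The unit simplex is $\Lambda:=\{\lambda\in[0,\infty)^N\mid\sum_n\lambda_n=1\}$.

Sobolev functions are identified with quasi-continuous Borel representatives, and "q.e." means "up to a set of capacity zero". We use the following standard facts, see [4], Section 6.4. An inequality between quasi-continuous functions that holds a.e. in an open set holds q.e. there. Every element $\xi$ of the cone $V_+^*$ of non-negative functionals is a Radon measure on $\Omega$ that vanishes on sets of capacity zero, and $\langle\xi,z\rangle=\int_\Omega z\,d\xi$ for all $z\in V$. In particular,

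$$
\int_\Omega|z|\,d\xi\le\|\xi\|_*\|z\|\qquad\forall z\in V.
\tag{1.4}
$$

## 2. PROBLEM SETTING AND PRELIMINARIES

**Assumption 2.1** (Standing assumptions).

- i) $\Omega\subset\mathbb R^d$, $d\ge1$, is a bounded domain, and $\psi\in H^1(\Omega)$ is such that $K\ne\emptyset$.
- ii) $U_{ad}\subset L^2(\Omega)$ is non-empty, closed, and convex.
- iii) $J_n:V\times L^2(\Omega)\to\mathbb R$, $n=1,\dots,N$, are Fréchet differentiable.

The following properties of the obstacle problem are due to Mignot [18], Théorème 3.3. For the description of the critical cone, see also [23], Lemma 3.1.

**Proposition 2.2** (Properties of the solution map). *The variational inequality in (P) has a unique solution $S(u)\in K$ for each $u\in V^*$, and $S:V^*\to V$ is Lipschitz continuous and directionally differentiable. Let $\bar u\in V^*$, $\bar y:=S(\bar u)$, and $\bar\xi:=A\bar y-\bar u$, and let $T_K(\bar y)$ be the tangent cone of $K$ at $\bar y$. There is a subset $\mathcal A_s$ of the contact set $\mathcal A:=\{\bar y=\psi\}$ such that*

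$$
\mathcal K:=T_K(\bar y)\cap\bar\xi^\perp=\{z\in V\mid z\ge0\text{ q.e. on }\mathcal A,\ z=0\text{ q.e. on }\mathcal A_s\}.
\tag{2.1}
$$

*The map $S'(\bar u;\cdot):V^*\to V$ is Lipschitz continuous, and $\delta=S'(\bar u;v)$ holds if and only if $(\delta,A\delta-v)$ belongs to*

$$
\mathcal G:=\{(\delta,\eta)\in\mathcal K\times\mathcal K^\oplus\mid\langle\eta,\delta\rangle=0\}.
\tag{2.2}
$$

Given $\bar u\in U_{ad}$, we use the notation of this proposition and let $T$ be the $L^2$-closure of $[0,\infty)(U_{ad}-\bar u)$. With $a_n:=\partial_yJ_n(\bar y,\bar u)\in V^*$ and $b_n:=\partial_uJ_n(\bar y,\bar u)\in L^2(\Omega)$, the directional derivatives of the reduced objectives are

$$
D_n(v):=\langle a_n,S'(\bar u;v)\rangle+(b_n,v),\qquad D:=(D_1,\dots,D_N).
\tag{2.3}
$$

The notions of [6], Definitions 2.3 and 3.2 can be stated concisely by means of the closed, in general non-convex cones

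$$
Q:=\{x\in\mathbb R^N\mid\max_nx_n\ge0\},\qquad Q_c:=\{x\in\mathbb R^N\mid\min_nx_n+c\max_nx_n\ge0\},\quad c>0.
$$

**Definition 2.3** (Pareto optimality and stationarity). A control $\bar u\in U_{ad}$ is called:

- i) a *local weak Pareto optimum* if $J(S(u),u)-J(\bar y,\bar u)\in Q$ for all $u\in U_{ad}$ near $\bar u$, and a *local proper Pareto optimum* if the same holds with $Q_c$ for some $c>0$. The optimum is *global* if all $u\in U_{ad}$ are admitted.
- ii) *weakly Pareto stationary* if $D(T)\subset Q$, and *properly Pareto stationary* if $D(T)\subset Q_c$ for some $c>0$.

Since $Q$ and $Q_c$ are closed cones and $D$ is continuous, passing to the limit in difference quotients shows that local weak (proper) Pareto optima are weakly (properly) Pareto stationary.

## 3. WEAK LIMITS OF COMPLEMENTARY PAIRS

We need the relaxation theorem both for $K$ and for $\mathcal K$, so we isolate what these sets have in common.

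**Definition 3.1** (Sets of obstacle type and their gap). A non-empty, closed, convex set $C\subset V$ is of *obstacle type* if

$$
y,z\in C,\quad\phi\in V,\quad|\phi|\le(y-z)^+\text{ a.e.}\quad\Longrightarrow\quad y+\phi\in C.
\tag{3.1}
$$

For such a set, we define

$$
\sigma_C(\xi):=\inf_{z\in C}\langle\xi,z\rangle,\qquad\Gamma_C(y,\xi):=\langle\xi,y\rangle-\sigma_C(\xi),\qquad\mathcal D_C:=\{(y,\xi)\in C\times V_+^*\mid\sigma_C(\xi)>-\infty\}.
$$

A pair $(y,\xi)\in\mathcal D_C$ is *complementary* if $\Gamma_C(y,\xi)=0$.

The function $\sigma_C$ is concave and upper semicontinuous. Hence $\mathcal D_C$ is convex, and $\Gamma_C:C\times V^*\to[0,\infty]$ is lower semicontinuous in the norm topology. The choice $\phi=-(y-z)^+$ in (3.1) shows that $C$ is stable under pointwise minima. For $\xi_1,\xi_2\in V_+^*$ and $z_1,z_2\in C$, we have $\langle\xi_1,z_1\rangle+\langle\xi_2,z_2\rangle\ge\langle\xi_1+\xi_2,\min(z_1,z_2)\rangle$. Therefore,

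$$
\sigma_C(\xi_1)+\sigma_C(\xi_2)\ge\sigma_C(\xi_1+\xi_2)\qquad\forall\xi_1,\xi_2\in V_+^*.
\tag{3.2}
$$

Both $K$ and $\mathcal K$ are of obstacle type. Indeed, in (3.1) we have $y+\phi\ge\min(y,z)$ q.e., and $\phi$ vanishes q.e. where $y=z$. For $C=K$, the gap is

$$
\Gamma_K(y,\xi)=\int_\Omega(y-\psi)\,d\xi\qquad\forall(y,\xi)\in K\times V_+^*.
\tag{3.3}
$$

Here "$\le$" is clear, and "$\ge$" follows by testing with $z=y-\omega_j(y-\psi)$ for cut-off functions $\omega_j\in C_c^\infty(\Omega)$ with $0\le\omega_j\uparrow1$. Since $K$ is stable under the addition of non-negative functions, $\sigma_K(\xi)>-\infty$ forces $\xi\in V_+^*$. Thus $y=S(u)$ holds if and only if $(y,Ay-u)$ is a complementary pair for $K$.

The next lemma is the only place where the dimension enters. At a pair with positive gap, it provides directions $(\phi,\zeta)$ in which one can move both ways and for which $\zeta$ is almost equal to $-A\phi$.

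**Lemma 3.2** (Concentrating two-sided variations). *Let $d\ge2$, let $\xi\in V_+^*$, and let $0\le\theta\in V$ satisfy $\langle\xi,\theta\rangle>0$. Then there are $\phi_l\in V$, $\zeta_l\in V^*$, and $c_l>0$, $l\in\mathbb N$, such that $|\phi_l|\le c_l\theta$ a.e., $c_l\xi\pm\zeta_l\in V_+^*$, and*

$$
\|\phi_l\|\to1,\qquad\|\phi_l\|_{L^2}\to0,\qquad\|A\phi_l+\zeta_l\|_*\to0.
$$

*Proof.* Choose $c>0$ such that $F_0:=\{\theta>c\}$ has positive $\xi$-measure. This measure is finite by (1.4). Put $\chi:=\min(\theta/c,1)\in V$, and fix $\varepsilon\in(0,1)$.

*Step 1: Choice of a point.* Take $M\ge1$ so large that $f:=(|\nabla\chi|^2-M)^+$ satisfies

$$
\|\xi\|_*\big(\|f\|_{L^1}/\varepsilon\big)^{1/2}<\xi(F_0).
$$

By the comparison principle, the functions $g_j:=A^{-1}\min(f,j)$, $j\in\mathbb N$, are non-negative and increase with $j$. Testing their equations with $\min(g_j,\varepsilon)$ gives $\|\min(g_j,\varepsilon)\|^2\le\varepsilon\|f\|_{L^1}$. By (1.4),

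$$
\xi(\{g_j>\varepsilon\})\le\|\xi\|_*\big(\|f\|_{L^1}/\varepsilon\big)^{1/2}.
$$

These sets increase up to $\xi$-null sets, so their union obeys the same bound. Hence $F:=F_0\cap\bigcap_j\{g_j\le\varepsilon\}$ has positive $\xi$-measure. We can therefore choose $x_0\in\Omega$ such that $E_r:=F\cap B_r(x_0)$ has positive $\xi$-measure for every $r>0$.

*Step 2: Equilibrium potentials.* The convex cone $P_r:=\{z\in V\mid z\ge0\ \xi\text{-a.e. on }E_r\}$ is closed by (1.4). Let $h_r$ be the element of least norm in

$$
\chi+P_r=\{z\in V\mid z\ge1\ \xi\text{-a.e. on }E_r\}.
$$

Then $h_r\ne0$, and truncation shows $0\le h_r\le1$. Since $h_r+P_r\subset\chi+P_r$, minimality gives

$$
\langle Ah_r,z\rangle\ge0\qquad\forall z\in P_r.
\tag{3.4}
$$

In particular, $\langle Ah_r,z\rangle=0$ whenever $z$ vanishes $\xi$-a.e. on $E_r$. Every $z\in C_c^\infty(\Omega\setminus\{x_0\})$ has this property for small $r$, and these functions are dense in $V$ because $d\ge2$. Thus $h_r/\|h_r\|\rightharpoonup0$ in $V$ as $r\to0$. By Rellich's theorem, we may fix $r$ such that $h:=h_r$ satisfies

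$$
M\|h\|_{L^2}^2\le\varepsilon\|h\|^2.
\tag{3.5}
$$

*Step 3: Cutting off costs little energy.* We have $\varepsilon h-g_j\in P_r$, so (3.4) yields

$$
\int_\Omega h\min(f,j)\,dx=\langle Ah,g_j\rangle\le\varepsilon\|h\|^2 .
$$

Letting $j\to\infty$ and using $h^2\le h$, we obtain $\int_\Omega fh^2\,dx\le\varepsilon\|h\|^2$. The function $(1-\chi)^2h\in V$ vanishes on $E_r$. The product rule, (3.4), and (3.5) now give

$$
\|(1-\chi)h\|^2=\langle Ah,(1-\chi)^2h\rangle+\int_\Omega h^2|\nabla\chi|^2\,dx\le\int_\Omega(M+f)h^2\,dx\le2\varepsilon\|h\|^2 .
$$

Consequently, $\phi:=-\chi h/\|h\|$ satisfies

$$
|\phi|\le\frac{\theta}{c\|h\|},\qquad\|\phi\|_{L^2}\le\sqrt\varepsilon,\qquad\Big\|\phi+\frac h{\|h\|}\Big\|\le\sqrt{2\varepsilon}.
$$

*Step 4: Choice of $\zeta$.* Consider the measures $\varrho\,\xi$, where $\varrho\ge0$ is a bounded Borel function that vanishes outside $E_r$. By (1.4), they form a convex cone in $V^*$, and its dual cone is $P_r$. By (3.4) and the bipolar theorem, $Ah$ lies in the closure of this cone. Hence there is $\zeta=\varrho\,\xi$ with $\big\|\zeta-Ah/\|h\|\big\|_*\le\varepsilon$. It satisfies $(\sup\varrho)\,\xi\pm\zeta\in V_+^*$ and $\|A\phi+\zeta\|_*\le\varepsilon+\sqrt{2\varepsilon}$. Letting $\varepsilon$ run through a null sequence proves the lemma. $\square$

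We combine this with the Hilbert space form of the Borwein–Preiss principle, see [5] and [9], Chapter 1, Theorem 4.2.

**Lemma 3.3** (Smooth variational principle). *Let $H$ be a Hilbert space, let $\Phi:H\to[0,\infty]$ be lower semicontinuous, let $\Phi(x_0)<\infty$, and let $\rho>0$. Then there are $x,w\in H$ such that $\Phi(x)\le\Phi(x_0)$ and $x$ minimizes $\Phi+\rho\|\cdot-w\|_H^2$.*

**Theorem 3.4** (Exact relaxation of complementarity). *Let $C\subset V$ be of obstacle type.*

- i) *Suppose that complementary pairs $(y_k,\xi_k)$ converge weakly in $V\times V^*$ to $(y,\xi)$. Put $u_k:=Ay_k-\xi_k$ and $u:=Ay-\xi$. Then $(y,\xi)\in\mathcal D_C$ and*
$$\liminf_{k\to\infty}\|u_k-u\|_*^2\ge4\Gamma_C(y,\xi).$$
- ii) *Let $d\ge2$. Every $(y,\xi)\in\mathcal D_C$ is the weak limit of complementary pairs $(y_k,\xi_k)$ such that, in the notation of i),*
$$Ay_k+\xi_k\to Ay+\xi\ \text{ strongly in }V^*,\qquad\|u_k-u\|_*^2\to4\Gamma_C(y,\xi).$$

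*Proof.* For i), note that $C\times V_+^*$ is weakly closed. For $z\in C$, complementarity gives $\langle\xi_k,y_k\rangle\le\langle\xi_k,z\rangle$. By (1.3),

$$
\tfrac14\|u_k-u\|_*^2\ge-\langle\xi_k-\xi,y_k-y\rangle\ge\langle\xi_k,y-z\rangle+\langle\xi,y_k-y\rangle\to\langle\xi,y-z\rangle .
$$

Taking the supremum over $z$ proves the inequality. Its left-hand side is finite, so $(y,\xi)\in\mathcal D_C$.

For ii), fix $k\in\mathbb N$, and put $\kappa:=k/(k+1)$ and $\rho:=(1-\kappa)/4$. Define

$$
\Phi_k(z,\zeta):=\Gamma_C(z,\zeta)+\kappa\|z-y\|^2+k\|z-y\|_{L^2}^2+k\|A(z-y)+\zeta-\xi\|_*^2
$$

on $C\times V_+^*$, and $\Phi_k:=\infty$ elsewhere in $H:=V\times V^*$. Lemma 3.3 provides a minimizer $(y_k,\xi_k)$ of $\Psi:=\Phi_k+\rho\|\cdot-w\|_H^2$, for some $w\in H$, such that

$$
\Phi_k(y_k,\xi_k)\le\Phi_k(y,\xi)=\Gamma_C(y,\xi).
\tag{3.6}
$$

We claim that $(y_k,\xi_k)$ is complementary. If not, there is $z\in C$ with $\langle\xi_k,y_k-z\rangle>0$. Lemma 3.2 then applies to $\xi_k$ and $\theta:=(y_k-z)^+$. For each $l$ and all small $s>0$, the two points $(y_k,\xi_k)\pm s(\phi_l,\zeta_l)$ lie in $C\times V_+^*$ by (3.1). Moreover, (3.2) gives

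$$
\sigma_C(\xi_k+s\zeta_l)+\sigma_C(\xi_k-s\zeta_l)\ge2\sigma_C(\xi_k).
$$

All other terms of $\Psi$ are quadratic. Adding the values of $\Psi$ at the two points, subtracting $2\Psi(y_k,\xi_k)$, and dividing by $2s^2$, we obtain

$$
0\le\langle\zeta_l,\phi_l\rangle+\kappa\|\phi_l\|^2+k\|\phi_l\|_{L^2}^2+k\|A\phi_l+\zeta_l\|_*^2+\rho\big(\|\phi_l\|^2+\|\zeta_l\|_*^2\big).
$$

As $l\to\infty$, the right-hand side tends to $-1+\kappa+2\rho<0$. This contradiction proves the claim.

Now let $k\to\infty$. From (3.6), we read off

$$
\limsup_{k\to\infty}\|y_k-y\|^2\le\Gamma_C(y,\xi),\qquad y_k\to y\text{ in }L^2(\Omega),\qquad r_k:=A(y_k-y)+\xi_k-\xi\to0\text{ in }V^*.
$$

Hence $(y_k,\xi_k)\rightharpoonup(y,\xi)$. Since $u_k-u=2A(y_k-y)-r_k$, we also have $\limsup_k\|u_k-u\|_*^2\le4\Gamma_C(y,\xi)$. Part i) completes the proof. $\square$

For $C=K$, the theorem is formula (1.1). It shows that, for $d\ge2$, the weak sequential closure of the graph of $S$ is the convex set $\{(Ay-\xi,y)\mid(y,\xi)\in\mathcal D_K\}$. The idea of obtaining exact solutions from a perturbation property by an abstract argument, instead of constructing oscillations, is borrowed from the Baire category approach to differential inclusions, cf. [10].

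## 4. STRONG STATIONARITY CONDITIONS FOR THE PROBLEM (P)

Throughout this section, $\bar u\in U_{ad}$ is fixed. We first transfer Theorem 3.4 to the cone $\mathcal G$ in (2.2).

**Lemma 4.1** (Weak density of the linearized complementarity set). *Let $d\ge2$. For all $(\delta,\eta)$ in a norm-dense subset of $\mathcal K\times\mathcal K^\oplus$, there are $(\delta_k,\eta_k)\in\mathcal G$ with $(\delta_k,\eta_k)\rightharpoonup(\delta,\eta)$ and $A\delta_k+\eta_k\to A\delta+\eta$ strongly.*

*Proof.* By (2.1) and the bipolar theorem, $T_K(\bar y)^\oplus+\mathbb R\bar\xi$ is a dense subset of $\mathcal K^\oplus$. Let $\delta\in\mathcal K$ and $\eta=\eta^0+t\bar\xi$ with $\eta^0\in T_K(\bar y)^\oplus$. Since $T_K(\bar y)$ contains all non-negative functions, $\eta^0\in V_+^*$. The function $\sigma_{\mathcal K}$ equals zero on $\mathcal K^\oplus$ and $-\infty$ elsewhere. Hence $(\delta,\eta^0)\in\mathcal D_{\mathcal K}$, and the complementary pairs $(\delta_k,\eta_k^0)$ from Theorem 3.4ii) lie in $\mathcal G$. Because $\bar\xi$ vanishes on $\mathcal K$, so do the pairs $(\delta_k,\eta_k^0+t\bar\xi)$. $\square$

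Two obstacles remain: the terms $(b_n,v)$ need not be continuous in the norm of $V^*$, and $v$ has to stay in $T$. Let $L:=T\cap(-T)$. Our constraint qualification is

$$
z\in V,\quad(z,v)=0\ \ \forall v\in L\qquad\Longrightarrow\qquad z=0\text{ q.e. on }\mathcal A.
\tag{CQ}
$$

It holds trivially for $U_{ad}=L^2(\Omega)$. For box constraints, it holds if $u_a<\bar u<u_b$ a.e. in some open set containing $\mathcal A$. Some restriction on $U_{ad}$ is necessary already for $N=1$, as the counterexamples in [23] show.

At no extra cost, we can admit infinitely many objectives. Let $I$ be a compact metric space, and let $a_\tau\in V^*$ and $b_\tau\in L^2(\Omega)$, $\tau\in I$, satisfy

$$
a\in C(I;V^*),\qquad b_\tau=q_\tau+\sum_{i=1}^mc_i(\tau)f_i\quad\text{with }q\in C(I;V),\ c_i\in C(I),\ f_i\in L^2(\Omega).
\tag{4.1}
$$

Formula (2.3) then defines a map $D:L^2(\Omega)\to C(I)$. For the problem (P), we take $I=\{1,\dots,N\}$, so that $C(I)=\mathbb R^N$ and (4.1) is no restriction.

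**Lemma 4.2** (Decoupling of the control). *Let $d\ge1$, and assume (CQ) and (4.1). There is $p\in C(I;V)$ such that the bounded linear map $R:V\times V^*\times L^2(\Omega)\to C(I)$,*

$$
R(\delta,\eta,v)(\tau):=\langle a_\tau-Ap_\tau,\delta\rangle+\langle\eta,p_\tau\rangle+(p_\tau+b_\tau,v),
$$

*satisfies $\operatorname{cl}D(T)=\operatorname{cl}R(\mathcal G\times T)$.*

*Proof.* For any choice of $p$, we have $D(v)=R(\delta,A\delta-v,v)$ with $\delta=S'(\bar u;v)$. This gives "$\subset$".

To construct $p$, let $V_0:=\mathcal K\cap(-\mathcal K)$ be the space of functions that vanish q.e. on $\mathcal A$, and let $W\subset V^*$ be its annihilator. Then $V^*=AV_0\oplus W$ orthogonally. By the Hahn–Banach theorem, (CQ) means that $W$ is contained in the $V^*$-closure of $L$.

Let $\mathcal M$ be the closure of $\{(h,((f_i,h))_{i=1}^m)\mid h\in L\}$ in $V^*\times\mathbb R^m$. The space $\mathcal M+(\{0\}\times\mathbb R^m)$ is closed, being the sum of a closed and a finite-dimensional subspace. It contains $L\times\mathbb R^m$ and hence $W\times\mathbb R^m$. The projection from the Hilbert space $\mathcal M\cap(W\times\mathbb R^m)$ to $W$ is thus surjective and has a bounded linear right inverse $h\mapsto(h,Bh)$. Put

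$$
\beta_\tau(h):=\langle h,q_\tau\rangle+\sum_{i=1}^mc_i(\tau)(Bh)_i,\qquad h\in W.
$$

By construction, for each $h\in W$ there are $h_k\in L$ with

$$
h_k\to h\text{ in }V^*,\qquad(b_\tau,h_k)\to\beta_\tau(h)\text{ uniformly in }\tau.
\tag{4.2}
$$

Define $p_\tau\in V$, depending continuously on $\tau$, by

$$
\langle Az+h,p_\tau\rangle:=\langle a_\tau,z\rangle-\beta_\tau(h)\qquad\forall z\in V_0,\ h\in W.
$$

Now let $(\delta,\eta)\in\mathcal G$ and $v\in T$. Write $A\delta-\eta-v=Az+h$ with $z\in V_0$ and $h\in W$. Since $\pm z\in\mathcal K$, we have $(\delta-z,\eta)\in\mathcal G$ and therefore $S'(\bar u;v+h)=\delta-z$. With $h_k$ as in (4.2), the directions $v+h_k$ lie in $T$, and, uniformly in $\tau$,

$$
\begin{aligned}
D_\tau(v+h_k)&\to\langle a_\tau,\delta-z\rangle+(b_\tau,v)+\beta_\tau(h)\\
&=\langle a_\tau,\delta\rangle+(b_\tau,v)-\langle A\delta-\eta-v,p_\tau\rangle=R(\delta,\eta,v)(\tau).
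\end{aligned}
$$

This proves "$\supset$". $\square$

**Proposition 4.3** (Convexity of the cone of directional derivatives). *Let $d\ge2$, and assume (CQ) and (4.1). Then $\operatorname{cl}D(T)=\operatorname{cl}R(\mathcal K\times\mathcal K^\oplus\times T)$. In particular, $\operatorname{cl}D(T)$ is a convex cone.*

*Proof.* Weakly convergent sequences converge uniformly on norm-compact sets of functionals. Hence $(\delta_k,\eta_k)\rightharpoonup(\delta,\eta)$ implies $R(\delta_k,\eta_k,v)\to R(\delta,\eta,v)$ in $C(I)$. The claim follows from Lemmas 4.1 and 4.2. $\square$

**Theorem 4.4** (Strong stationarity conditions). *Let $d\ge2$, and let (CQ) hold at $\bar u\in U_{ad}$.*

- i) *The control $\bar u$ is weakly Pareto stationary for (P) if and only if there are $\lambda\in\Lambda$, $\bar p\in V$, and $\bar\mu\in V^*$ with*
$$-\Delta\bar p+\bar\mu=\sum_{n=1}^N\lambda_n\partial_yJ_n(\bar y,\bar u),\qquad\Big(\bar p+\sum_{n=1}^N\lambda_n\partial_uJ_n(\bar y,\bar u),\,u-\bar u\Big)\ge0\quad\forall u\in U_{ad},\tag{4.3}$$
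$$\bar p\in\mathcal K,\qquad\bar\mu\in\mathcal K^\oplus.\tag{4.4}$$
- ii) *It is properly Pareto stationary if and only if (4.3) and (4.4) hold for some $\lambda\in\Lambda$ with positive entries.*
- iii) *Consider a family of derivatives satisfying (4.1). There is no $v\in T$ with $D_\tau(v)<0$ for all $\tau\in I$ if and only if (4.3) and (4.4) hold with the two sums replaced by $\int_Ia_\tau\,d\lambda$ and $\int_Ib_\tau\,d\lambda$ for a Borel probability measure $\lambda$ on $I$.*

*Proof.* Part i) is a special case of iii), so we prove the latter. Suppose that the system holds. For $v\in T$, $\delta:=S'(\bar u;v)$, and $\eta:=A\delta-v$, we have

$$
\int_ID_\tau(v)\,d\lambda=\langle\bar\mu,\delta\rangle+\langle\eta,\bar p\rangle+\Big(\bar p+\int_Ib_\tau\,d\lambda,\,v\Big)\ge0.
\tag{4.5}
$$

Hence there is no common descent direction.

Conversely, if there is no common descent direction, then the convex cone $\operatorname{cl}D(T)$ misses the open convex cone of strictly negative functions in $C(I)$. Separation yields a probability measure $\lambda$ that is non-negative on $\operatorname{cl}D(T)$. Put $\bar p:=\int_Ip_\tau\,d\lambda$ and $\bar\mu:=\int_Ia_\tau\,d\lambda-A\bar p$. By Proposition 4.3, the middle expression in (4.5) is non-negative for all independent choices of $\delta\in\mathcal K$, $\eta\in\mathcal K^\oplus$, and $v\in T$. Setting two of them to zero at a time, and using $\mathcal K^{\oplus\oplus}=\mathcal K$, gives (4.3) and (4.4).

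For ii), suppose that $D(T)\subset Q_c$. The closed convex cone $\operatorname{cl}D(T)\subset Q_c$ is then disjoint from the compact convex set $-\Lambda$. Strict separation gives a vector $\lambda$ with positive entries that is non-negative on $\operatorname{cl}D(T)$. We normalize it and conclude as before. Conversely, suppose that the system holds with positive weights. If $D_l(v)<0$, then (4.5) gives

$$
0<-\lambda_lD_l(v)\le\sum_{n\ne l}\lambda_nD_n(v)\le\max_nD_n(v).
$$

Thus $D(T)\subset Q_c$ with $c=1/\min_n\lambda_n$. $\square$

**Remark 4.5.** Let $d\ge2$, and let (CQ) hold.

- i) The system (4.3), (4.4) is the classical strong stationarity system for the objective $\sum_n\lambda_nJ_n$. The weakly Pareto stationary points are therefore exactly the Bouligand stationary points of the weighted sums.
- ii) A local solution of the scalar problem of minimizing $J_1$ under the additional constraints $J_n(y,u)\le0$, $n\ge2$, is a local weak Pareto optimum for $J_1$ and the active constraints. Theorem 4.4 thus gives a strongly stationary Fritz John rule for such problems.
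- iii) In [6], proper Pareto stationarity coincides with ordinary Pareto stationarity, i.e., with the condition $D(T)\cap(-\infty,0]^N=\{0\}$. This does not carry over. Take $\Omega=(0,1)^d$, $\psi=0$, $U_{ad}=L^2(\Omega)$, $\bar u=0$, $J_1=-\int_\Omega y\,dx$, and $J_2=\int_\Omega x_1y\,dx$. Since $S'(0;v)\ge0$, either $D(v)=0$ or $D_2(v)>0$, so $\bar u$ is stationary in the ordinary sense. But (4.3) and (4.4) force $\bar p=0$ and $\bar\mu=\lambda_2x_1-\lambda_1\ge0$, and hence $\lambda_1=0$.

The strong convergence in Lemma 4.1 also gives a quantitative statement: the rate of steepest common descent in the $H^{-1}$-norm is the value of a convex program.

**Corollary 4.6** (Steepest common descent). *Let $d\ge2$, and suppose that $b_n\in V$ for all $n$. Then*

$$
\inf_{v\in L^2(\Omega)}\Big(\max_nD_n(v)+\frac12\|v\|_*^2\Big)=\inf_{\delta\in\mathcal K,\ \eta\in\mathcal K^\oplus}\Big(\max_n\big(\langle a_n+Ab_n,\delta\rangle-\langle\eta,b_n\rangle\big)+\frac12\|A\delta+\eta\|_*^2\Big).
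$$

*Proof.* By continuity and density, the left infimum may be taken over $V^*$, i.e., over $v=A\delta-\eta$ with $(\delta,\eta)\in\mathcal G$. On $\mathcal G$, the two functionals agree by (1.3). By Lemma 4.1, the infimum of the right functional over $\mathcal G$ equals its infimum over $\mathcal K\times\mathcal K^\oplus$. $\square$

## 5. GLOBAL CONVEXITY UNDER ENERGY REGULARIZATION

If the control is measured in the natural norm of the obstacle problem, the hidden convexity is no longer only infinitesimal. This choice of norm is known as energy regularization, cf. [16]. In this section, we consider

$$
\text{Minimize}\quad\Big(J_n(y,u):=j_n(y)+\frac{\nu_n}2\|u-w_n\|_*^2\Big)_{n=1,\dots,N}\qquad\text{w.r.t.}\quad u\in V^*,\quad y=S(u).
\tag{E}
$$

Pareto optimality is defined as in Definition 2.3i), with all $u\in V^*$ admissible and with neighborhoods taken in $V^*$.

**Assumption 5.1** (Data of the problem (E)). Assumption 2.1i) holds. For $n=1,\dots,N$, the function $j_n:L^2(\Omega)\to\mathbb R$ is convex, continuously differentiable, and bounded from below, and we have $\nu_n\ge0$ and $w_n\in V^*$.

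For $w\in V^*$ and $(y,\xi)\in\mathcal D_K$, define

$$
\Theta_w(y,\xi):=\|Ay-\xi-w\|_*^2+4\Gamma_K(y,\xi),\qquad\hat J_n(y,\xi):=j_n(y)+\frac{\nu_n}2\Theta_{w_n}(y,\xi).
$$

By (1.3), $\Theta_w$ differs from $\|Ay+\xi\|_*^2-4\sigma_K(\xi)$ by an affine function. Hence

$$
\text{Minimize}\quad\hat J(y,\xi):=\big(\hat J_1(y,\xi),\dots,\hat J_N(y,\xi)\big)\qquad\text{w.r.t.}\quad(y,\xi)\in\mathcal D_K
\tag{5.1}
$$

is a convex multiobjective problem. It contains no complementarity constraint.

**Theorem 5.2** (Exact convex relaxation). *Let $d\ge2$, let Assumption 5.1 hold, and put $\mathcal J:=\{J(S(u),u)\mid u\in V^*\}\subset\mathbb R^N$.*

- i) *We have $\operatorname{cl}\mathcal J=\operatorname{cl}\hat J(\mathcal D_K)$. In particular, the set $\operatorname{cl}(\mathcal J+[0,\infty)^N)$ is convex.*
- ii) *For every $\lambda\in\Lambda$,*
$$\inf_{u\in V^*}\lambda\cdot J(S(u),u)=\inf_{(y,\xi)\in\mathcal D_K}\lambda\cdot\hat J(y,\xi).$$
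*The right infimum is attained if $\nu_\lambda:=\sum_n\lambda_n\nu_n>0$.*
- iii) *For $\bar u\in V^*$ with $\bar y:=S(\bar u)$ and $\bar\xi:=A\bar y-\bar u$, the following are equivalent:*
  - (a) *$\bar u$ is a local weak Pareto optimum of (E).*
  - (b) *$\bar u$ is a global weak Pareto optimum of (E).*
  - (c) *$\bar u$ is a global minimizer of $\lambda\cdot J(S(\cdot),\cdot)$ for some $\lambda\in\Lambda$.*
  - (d) *There are $\lambda\in\Lambda$, $\bar p\in V$, and $\bar\mu\in V^*$ such that*

$$
\begin{gathered}
-\Delta\bar p+\bar\mu=\sum_{n=1}^N\lambda_nj_n'(\bar y),\qquad-\Delta\bar p+\sum_{n=1}^N\lambda_n\nu_n(\bar u-w_n)=0,\\
\bar p+2\nu_\lambda(\bar y-\psi)\ge0\text{ a.e. in }\Omega,\qquad\langle\bar\xi,\bar p\rangle=0,\\
\bar\mu+2\nu_\lambda\bar\xi\in V_+^*,\qquad\int_\Omega(\bar y-\psi)\,d(\bar\mu+2\nu_\lambda\bar\xi)=0.
\end{gathered}
\tag{5.2}
$$

*Proof.* On complementary pairs, $\hat J(y,\xi)=J(y,Ay-\xi)$. Thus $\mathcal J\subset\hat J(\mathcal D_K)$. Conversely, let $(y,\xi)\in\mathcal D_K$, and let $u_k$ be the controls from Theorem 3.4ii). Then $u_k\rightharpoonup u:=Ay-\xi$ in $V^*$ and $S(u_k)\to y$ in $L^2(\Omega)$. Expanding $\|(u_k-u)+(u-w)\|_*^2$ shows

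$$
\|u_k-w\|_*^2\to\Theta_w(y,\xi)\quad\forall w\in V^*,\qquad\text{and hence}\qquad J(S(u_k),u_k)\to\hat J(y,\xi).
\tag{5.3}
$$

Since $\hat J(\mathcal D_K)+[0,\infty)^N$ is convex, this proves i) and the equality in ii).

If $\nu_\lambda>0$, then $\lambda\cdot\hat J$, extended by $\infty$ outside $\mathcal D_K$, is convex and lower semicontinuous. On its sublevel sets, $u=Ay-\xi$ and $\Gamma_K(y,\xi)$ are bounded. For a fixed $z\in K$, the inequality $\langle Ay-u,y-z\rangle\le\Gamma_K(y,\xi)$ then bounds $y$, and hence $\xi$. The direct method gives a minimizer.

We turn to iii). The implications (c)$\Rightarrow$(b)$\Rightarrow$(a) are trivial. By ii), condition (c) is equivalent to

$$
(\bar y,\bar\xi)\text{ minimizes }\lambda\cdot\hat J\text{ over }\mathcal D_K\text{ for some }\lambda\in\Lambda.
\tag{5.4}
$$

Assume (a), and suppose that some $(y,\xi)\in\mathcal D_K$ satisfies $\hat J_n(y,\xi)<J_n(\bar y,\bar u)$ for all $n$. For $s\in(0,1)$, put $(y_s,\xi_s):=(1-s)(\bar y,\bar\xi)+s(y,\xi)$. Convexity and $\Theta_{\bar u}(\bar y,\bar\xi)=0$ give

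$$
\hat J_n(y_s,\xi_s)<J_n(\bar y,\bar u)\quad\forall n,\qquad\Theta_{\bar u}(y_s,\xi_s)\le s\,\Theta_{\bar u}(y,\xi).
$$

We apply (5.3) to $(y_s,\xi_s)$, with $w=\bar u$ and small $s$. This produces controls arbitrarily close to $\bar u$ that strictly improve all objectives, contrary to (a). Hence the convex set $\hat J(\mathcal D_K)+[0,\infty)^N$ misses $J(\bar y,\bar u)+(-\infty,0)^N$, and separation yields (5.4).

It remains to show that (5.4) is equivalent to (d). Given $\lambda$, define $\bar p$ and $\bar\mu$ by the first line of (5.2). On $\mathcal D_K$, we have $\lambda\cdot\hat J=G-2\nu_\lambda\sigma_K$, where

$$
G(y,\xi):=\lambda\cdot J(y,Ay-\xi)+2\nu_\lambda\langle\xi,y\rangle
$$

is convex and differentiable on $V\times V^*$, with

$$
\partial_yG(\bar y,\bar\xi)=\bar\mu+2\nu_\lambda\bar\xi,\qquad\partial_\xi G(\bar y,\bar\xi)=\bar p+2\nu_\lambda\bar y.
$$

The set $\mathcal D_K$ is the product of $K$ and the convex cone $\{\sigma_K>-\infty\}$. Minimality of $(\bar y,\bar\xi)$ is therefore equivalent to two separate conditions. The first is $\langle\bar\mu+2\nu_\lambda\bar\xi,z-\bar y\rangle\ge0$ for all $z\in K$. By (3.3), this is the third line of (5.2). The second is that $\bar\xi$ minimizes

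$$
\xi\mapsto\langle\xi,\bar p+2\nu_\lambda\bar y\rangle-2\nu_\lambda\sigma_K(\xi)=\int_\Omega\big(\bar p+2\nu_\lambda(\bar y-\psi)\big)\,d\xi
$$

over $\{\sigma_K>-\infty\}$. By homogeneity, this means that the functional is non-negative on this cone and vanishes at $\bar\xi$. The cone contains all non-negative functions in $C_c^\infty(\Omega)$, and $\Gamma_K(\bar y,\bar\xi)=0$. Hence the second condition is equivalent to the second line of (5.2). $\square$

**Remark 5.3.**

- i) By density, parts i) and ii) remain true if the controls are restricted to $L^2(\Omega)$ or to $C_c^\infty(\Omega)$.
- ii) For $N=1$ and $d\ge2$, the theorem says that (E) has no non-global local minimizers. Inequalities of the form $\bar p\ge-\gamma(\bar y-\psi)$ and $\bar\mu\ge-\gamma\bar\xi$ were introduced as certificates of global optimality in [1], Theorem 3.2, and the implication (d)$\Rightarrow$(c) is the analogue of that result. The new point is that, for (E), such a certificate is also necessary, even for local optimality.
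- iii) Minimizers of (E) need not exist. Let $d\ge2$, $N=1$, $\nu_1=1$, $\psi=0$, and $0\le\varphi\in C_c^\infty(\Omega)\setminus\{0\}$. Put $w_1:=-A\varphi-\varphi$ and $j_1(y):=\frac12\|y-3\varphi-2A\varphi\|_{L^2}^2$. Then $\hat J_1=G$ on $\mathcal D_K$, the function $G$ is strictly convex, and its derivative vanishes at $(\varphi,\varphi)$. This unique solution of (5.1) has positive gap, so (E) has no local minimizer. The convex problem still gives the exact infimum.
- iv) We make no claim of global convexity for $L^2$-Tikhonov terms. For those, the results of Section 4 apply.

## 6. EXCEPTIONAL POINTS IN DIMENSION ONE

For $d=1$, points have positive capacity and Lemma 3.2 is not available. We now determine how much of Theorem 4.4i) survives.

For $g=(\delta,\eta)\in\mathcal G$, let $\operatorname{supp}g\subset\operatorname{cl}\Omega$ be the closure of the union of the supports of $\delta$ and $\eta$. The cone $\mathcal G$ is local in two senses:

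- (L1) Non-negative linear combinations of elements of $\mathcal G$ with pairwise disjoint supports belong to $\mathcal G$.
- (L2) If $g\in\mathcal G$ and $\omega\in C^\infty(\mathbb R^d;[0,1])$, then $\omega g\in\mathcal G$.

Property (L1) holds because all mixed pairings vanish. For (L2), formula (2.1) gives $\omega\mathcal K\subset\mathcal K$, and hence $\omega\mathcal K^\oplus\subset\mathcal K^\oplus$. Moreover, the non-negative numbers $\langle\eta,\omega^2\delta\rangle$ and $\langle\eta,(1-\omega^2)\delta\rangle$ add up to zero, so both vanish.

The next lemma is a continuous counterpart of the colorful Helly theorem, see [2, 15]. The device of maximizing a minimal norm over all branches is also used by Harder [13] to prove M-stationarity in finite dimensions. Compare further with Gfrerer's strong M-stationarity [12].

**Lemma 6.1** (Separation outside $N-1$ points). *Let $\ell:V\times V^*\to\mathbb R^N$ be linear, and let $\mathcal C\subset\mathbb R^N$ be a convex cone with $0\in\mathcal C$ and $\ell(\mathcal G)+\mathcal C\subset Q$. Then there are $\lambda\in\Lambda_0:=\Lambda\cap\mathcal C^\oplus$ and a set $Z\subset\operatorname{cl}\Omega$ of at most $N-1$ points such that $\lambda\cdot\ell(g)\ge0$ for all $g\in\mathcal G$ with $Z\cap\operatorname{supp}g=\emptyset$.*

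*Proof.* Fix $r>0$. Call a finite, possibly empty set $F\subset\mathcal G\setminus\{0\}$ a *packing* if the supports of its elements are pairwise disjoint and have diameter at most $r$. By (L1), the convex cone generated by $\ell(F)$ and $\mathcal C$ lies in $Q$. Separating it from $(-\infty,0)^N$ shows that the compact convex set

$$
\Lambda(F):=\{\lambda\in\Lambda_0\mid\lambda\cdot\ell(g)\ge0\ \ \forall g\in F\}
$$

is non-empty. Let $\lambda(F)$ be its element of least Euclidean norm, and put $m(F):=|\lambda(F)|^2\le1$.

Every packing $F$ contains a packing $F'$ with at most $N-1$ elements and $m(F')=m(F)$. To see this, consider the convex sets $\Lambda(\{g\})$, $g\in F$, together with $O:=\{\lambda\in\Lambda_0\mid|\lambda|^2<m(F)\}$. They lie in an affine space of dimension $N-1$ and have empty intersection. By Helly's theorem, at most $N$ of them already have empty intersection. One of these must be $O$, since $\Lambda(F)\ne\emptyset$. The others define $F'$.

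Let $m^*$ be the supremum of $m$ over all packings. Choose packings $F_k$ with at most $N-1$ elements and $m(F_k)\to m^*$, and pick one point in the support of each element. Along a subsequence, $\lambda(F_k)\to\lambda^r\in\Lambda_0$, and the chosen points converge to a set $Z_r$ of at most $N-1$ points.

Let $g\in\mathcal G\setminus\{0\}$ have a support of diameter at most $r$ with $\operatorname{dist}(\operatorname{supp}g,Z_r)>r$. For large $k$, the set $F_k\cup\{g\}$ is a packing, and $\lambda_k':=\lambda(F_k\cup\{g\})$ lies in $\Lambda(F_k)$. The minimality of $\lambda(F_k)$ gives

$$
|\lambda_k'-\lambda(F_k)|^2\le|\lambda_k'|^2-|\lambda(F_k)|^2\le m^*-m(F_k)\to0.
$$

Since $\lambda_k'\cdot\ell(g)\ge0$, we obtain $\lambda^r\cdot\ell(g)\ge0$. By (L2) and a finite partition of unity, this inequality extends to all $g\in\mathcal G$ with $\operatorname{dist}(\operatorname{supp}g,Z_r)>r$.

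Finally, let $r\to0$ along a sequence for which $\lambda^r$ and the points of $Z_r$ converge. The limits $\lambda$ and $Z$ have the desired property. $\square$

**Theorem 6.2** (Strong stationarity outside $N-1$ points). *Let $d=1$, and let $\bar u$ be a weakly Pareto stationary point of (P) at which (CQ) holds. Then there are $\lambda\in\Lambda$, $\bar p\in V$, $\bar\mu\in V^*$, and a set $Z\subset\Omega$ of at most $N-1$ points such that (4.3) holds and*

$$
\bar p\ge0\text{ on }\mathcal A\setminus Z,\qquad\bar p=0\text{ on }\mathcal A_s\setminus Z,\qquad\langle\bar\mu,\delta\rangle\ge0\quad\forall\delta\in\mathcal K\text{ with }\delta=0\text{ on }Z.
\tag{6.1}
$$

*Proof.* By Lemma 4.2, we may apply Lemma 6.1 with $\ell(\delta,\eta):=R(\delta,\eta,0)$ and $\mathcal C:=\{R(0,0,v)\mid v\in T\}$. Put $\bar p:=\sum_n\lambda_np_n$ and $\bar\mu:=\sum_n\lambda_na_n-A\bar p$. Then $\lambda\in\mathcal C^\oplus$ gives (4.3), and $\langle\bar\mu,\delta\rangle+\langle\eta,\bar p\rangle\ge0$ for all $(\delta,\eta)\in\mathcal G$ supported away from $Z$.

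In dimension one, "q.e." means "everywhere", and the point evaluation $e_x$ belongs to $V^*$. We have $(0,e_x)\in\mathcal G$ for $x\in\mathcal A$, and $(0,-e_x)\in\mathcal G$ for $x\in\mathcal A_s$. This gives the conditions on $\bar p$. If $\delta\in\mathcal K$ vanishes on $Z\cap\Omega$, then the functions $\operatorname{sgn}(\delta)(|\delta|-\varepsilon)^+$ lie in $\mathcal K$, vanish near $Z\cup\partial\Omega$, and converge to $\delta$ in $V$ as $\varepsilon\to0$. This gives the condition on $\bar\mu$. Replacing $Z$ by $Z\cap\Omega$ completes the proof. $\square$

For $Z=\emptyset$, condition (6.1) is the same as (4.4). The next example shows that $Z$ cannot be made smaller in general. In particular, Theorem 4.4i) is false for $d=1$.

**Example 6.3** (Sharpness of the bound $N-1$). Let $N\ge2$, $\Omega:=(0,N)$, $\psi(x):=-\operatorname{dist}(x,\{1,\dots,N-1\})$, $U_{ad}:=L^2(\Omega)$, and $\bar u:=0$. Then $\bar y=0$, $\bar\xi=0$, $\mathcal A=\{1,\dots,N-1\}$, and $\mathcal K=\{z\in V\mid z\ge0\text{ on }\mathcal A\}\supset K$. For $i\in\mathcal A$, let $\varphi_i(x):=(1-|x-i|)^+$, and define the linear functionals

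$$
s_i:=y(i),\qquad t_i:=\langle Ay-u,\varphi_i\rangle,\qquad t:=\sum_{i\in\mathcal A}t_i.
$$

As objectives, we take $J_i:=-s_i+Nt_i-t$ for $i<N$, and $J_N:=-t$.

We first check that $\bar u$ is a local weak Pareto optimum. The function $y:=S'(0;u)$ solves the variational inequality on $\mathcal K$. It satisfies $\|y\|\le\|u\|_*$ and $-y''=u$ between consecutive integers. For small $\|u\|_{L^2}$, we thus have $|y'|\le1$, so $y\in K$ and $y=S(u)$. By (2.2), it follows that $s_i\ge0$, $t_i\ge0$, and $s_it_i=0$ for all $i$. If $J_N<0$, then the largest $t_i$ is positive. For this index, $s_i=0$ and $J_i=Nt_i-t>0$. Hence the objectives cannot all be improved.

For a given $\lambda\in\Lambda$, the system (4.3) has the unique solution

$$
\bar p=\sum_{i\in\mathcal A}(N\lambda_i-1)\varphi_i,\qquad\bar\mu=-\sum_{i\in\mathcal A}\lambda_ie_i.
$$

Suppose that some $i\in\mathcal A$ is not in $Z$. The condition on $\bar p$ in (6.1) gives $\lambda_i\ge1/N$. The condition on $\bar\mu$, tested with a narrow non-negative bump at $i$, gives $\lambda_i\le0$. This is impossible, so $Z$ contains all $N-1$ contact points.

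**Example 6.4** (Failure of Theorem 5.2iii) for $d=1$). Consider (E) with $\Omega=(-1,1)$, $\psi=-1$, $N=1$, $\nu_1=1$, $w_1=-7$, and $j_1(y)=\frac12\|y-7\|_{L^2}^2$. With $y=S(u)$, we have

$$
J_1(y,u)-J_1(0,0)=\frac12\|y\|_{L^2}^2+\frac12\|u\|_*^2-7\int_\Omega(y-A^{-1}u)\,dx.
$$

Since $V$ embeds into $L^\infty(\Omega)$, we have $y=A^{-1}u$ for small $\|u\|_*$. Thus $u=0$ is a strict local minimizer in $V^*$. For $u=-7$, we have $-1\le y\le0$ and $\|u\|_*^2=-7\int_\Omega A^{-1}u\,dx=98/3$. The difference above is then at most $1+14-49/3<0$, so the local minimizer is not global.

## REFERENCES

[1] A. Ahmad Ali, K. Deckelnick and M. Hinze, Global minima for optimal control of the obstacle problem. *ESAIM: COCV* **26** (2020) 64. Preprint arXiv:1810.08556.

[2] I. Bárány, A generalization of Carathéodory's theorem. *Discrete Math.* **40** (1982) 141–152.

[3] M. Bernreuther, M. Dellnitz, B. Gebken, G. Müller, S. Peitz, K. Sonntag and S. Volkwein, Multiobjective optimization of non-smooth PDE-constrained problems. Preprint arXiv:2308.01113 (2023).

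[4] J.F. Bonnans and A. Shapiro, Perturbation Analysis of Optimization Problems. Springer, New York (2000).

[5] J.M. Borwein and D. Preiss, A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Trans. Amer. Math. Soc.* **303** (1987) 517–527.

[6] C. Christof and G. Müller, Multiobjective optimal control of a non-smooth semilinear elliptic partial differential equation. *ESAIM: COCV* **27** (2021) S13.

[7] C. Christof and G. Wachsmuth, On second-order optimality conditions for optimal control problems governed by the obstacle problem. *Optimization* **70** (2021) 2247–2287.

[8] D. Cioranescu and F. Murat, A strange term coming from nowhere, in Topics in the Mathematical Modelling of Composite Materials. Birkhäuser, Boston (1997) 45–93.

[9] F.H. Clarke, Yu.S. Ledyaev, R.J. Stern and P.R. Wolenski, Nonsmooth Analysis and Control Theory. Springer, New York (1998).

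[10] B. Dacorogna and P. Marcellini, Implicit Partial Differential Equations. Birkhäuser, Boston (1999).

[11] P. Dall'Aglio and G. Dal Maso, Some properties of the solutions of obstacle problems with measure data. *Ricerche Mat.* **48**, suppl. (1999) 99–116.

[12] H. Gfrerer, Optimality conditions for disjunctive programs based on generalized differentiation with application to mathematical programs with equilibrium constraints. *SIAM J. Optim.* **24** (2014) 898–931.

[13] F. Harder, A new elementary proof for M-stationarity under MPCC-GCQ for mathematical programs with complementarity constraints. Preprint arXiv:2011.04474 (2020).

[14] F. Harder and G. Wachsmuth, The limiting normal cone of a complementarity set in Sobolev spaces. *Optimization* **67** (2018) 1579–1603.

[15] G. Kalai and R. Meshulam, A topological colorful Helly theorem. *Adv. Math.* **191** (2005) 305–311.

[16] U. Langer, O. Steinbach and H. Yang, Robust discretization and solvers for elliptic optimal control problems with energy regularization. *Comput. Methods Appl. Math.* **22** (2022) 97–111.

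[17] P. Mehlitz and G. Wachsmuth, The weak sequential closure of decomposable sets in Lebesgue spaces and its application to variational geometry. *Set-Valued Var. Anal.* **27** (2019) 265–294.

[18] F. Mignot, Contrôle dans les inéquations variationelles elliptiques. *J. Funct. Anal.* **22** (1976) 130–185.

[19] F. Mignot and J.P. Puel, Optimal control in some variational inequalities. *SIAM J. Control Optim.* **22** (1984) 466–476.

[20] G.J. Minty, Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29** (1962) 341–346.

[21] B.S. Mordukhovich, Multiobjective optimization problems with equilibrium constraints. *Math. Program.* **117** (2009) 331–354.

[22] I. Neitzel and G. Wachsmuth, First-order conditions for the optimal control of the obstacle problem with state constraints. Preprint arXiv:2012.15324 (2020).

[23] G. Wachsmuth, Strong stationarity for optimal control of the obstacle problem with control constraints. *SIAM J. Optim.* **24** (2014) 1914–1932.

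[24] J.J. Ye, Necessary optimality conditions for multiobjective bilevel programs. *Math. Oper. Res.* **36** (2011) 165–184.
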